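# No Objective Perturbation Beats the Exponential Mechanism for Worst-case Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *differentially private* least-squares regression with $n$ records, $p$ bounded features and at most $s$ nonzero, bounded coefficients, with no further assumption on the design. Kifer, Smith and Thakurta (2012) select a support of excess empirical risk $O(s^3\log p/(n\epsilon))$ using the exponential mechanism. When $p=s$, they reduce the exponent of $s$ to $5/2$ by adding Gaussian noise to the objective. We ask whether some perturbation of the objective gives a similar gain in high dimensions.

(a) None does. Consider any private algorithm that minimizes, over $s$-sparse vectors, the loss plus a random function drawn independently of the data. The function may be nonlinear, nonconvex and arbitrarily distributed. We prove that the worst-case excess risk is $\Omega(s^3\log p/(n\epsilon))$, which matches the exponential mechanism up to a constant. The bound holds for $\delta\le\epsilon\le1/6$, large $s$, $p\ge s^{20}$, and $n$ above a fixed polynomial in $s$, $\log p$ and $1/\epsilon$.

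The main tool is a theorem about arbitrary set functions. Under a weak condition on the function, its penalized minima over two suitably chosen random families of supports nearly tie.

(b) On our hard datasets, this risk is caused by the method and not by privacy. A simple $(\epsilon,\delta)$-private algorithm has excess risk $O(s^2\log(1/\delta)/(n\epsilon))$ on all of them.

## 1. Introduction

**Problem Setting** A dataset $\mathcal D$ consists of $n$ records $(x,y)\in[-1,1]^p\times[-s,s]$. The parameter space is $\Theta=\{\theta\in[-1,1]^p:\|\theta\|_0\le s\}$. We write

$$\ell(\theta;x,y)=\tfrac12(\langle x,\theta\rangle-y)^2,\qquad L(\theta;\mathcal D)=\sum_{(x,y)\in\mathcal D}\ell(\theta;x,y).$$

On $\Theta$, each record has loss in $[0,2s^2]$. The *excess risk* of a randomized estimate $\hat\theta$ on $\mathcal D$ is

$$\frac1n\Big(\mathbb E\,L(\hat\theta;\mathcal D)-\min_{\theta\in\Theta}L(\theta;\mathcal D)\Big).$$

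This is the scaling used for sparse regression by Kifer et al. (2012), henceforth KST.

**Differential privacy** We use the same neighboring relation as KST.

**Definition 1 (Dwork et al., 2006a,b)** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for every event $O$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by adding or removing a record.*

Our lower bound needs much less. Call an algorithm *$\tau$-stable* if replacing one of the $n$ records changes its output distribution by at most $\tau$ in total variation. Under $(\epsilon,\delta)$-privacy, one addition or removal changes the distribution by at most $\epsilon/2+\delta$. A private algorithm is therefore $(\epsilon+2\delta)$-stable.

**Related Work** Objective perturbation is due to Chaudhuri et al. (2011). KST extended it to constrained problems and Gaussian noise, and Redberg et al. (2023) corrected the Gaussian analysis for generalized linear losses. Other proposals perturb the coefficients of the objective (Zhang et al., 2012), add random quadratics (Cortild and Cartis, 2026), or treat nonconvex domains (Neel et al., 2020). Private best-subset selection has been developed further by Roy et al. (2023) and Prastakos et al. (2025).

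There is reason to hope that such methods could improve on the exponential mechanism. For choosing the top $s$ of $p$ scores, one round of Laplace noise of scale roughly $\sqrt s/\epsilon$ gives approximate privacy (Qiao et al., 2021). Thus a cardinality constraint alone does not prevent a square-root gain.

The lower bounds we know for approximate privacy do not exclude this gain for least squares. The exponential mechanism is optimal for selection with unrelated scores (Bafna and Ullman, 2017; Steinke and Ullman, 2017), but least-squares scores are strongly related. Bounds for sparse regression, such as those of Cai et al. (2023) and Gu and Cai (2026), concern estimation and support recovery under well-conditioned random designs.

Two earlier results limit perturbation itself. Bassily et al. (2014) show that the standard objective perturbation algorithm is suboptimal when applied to a smoothed hinge loss. Hofbauer and Sandholm (2002) show that some regularized choice rules cannot be reproduced exactly by additive noise. Our bound concerns the achievable risk and holds for all noise distributions at once.

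### 1.1. Our Contributions

#### 1.1.1. A LOWER BOUND FOR EVERY PERTURBATION

Let $\Omega$ be the set of pairs $(\Gamma,\theta)$ with $\Gamma\subseteq[p]$, $|\Gamma|=s$, $\theta\in\Theta$ and $\operatorname{supp}(\theta)\subseteq\Gamma$.

**Definition 2 (Perturbation rule)** *A perturbation rule draws a random function $\xi:\Omega\to\mathbb R\cup\{+\infty\}$. The law of $\xi$ may depend on $n,p,s$ and the privacy parameters, but not on the records. The rule returns a pair $(\hat\Gamma,\hat\theta)$ at which*

$$L(\theta;\mathcal D)+\xi(\Gamma,\theta)$$

*is within $1$ of its infimum, which is assumed finite. The choice among such pairs may depend on the data. The rule is called stable, or private, if $\hat\Gamma$ is. Its excess risk is that of $\hat\theta$.*

The definition includes the following algorithms.

- **Objective perturbation over $\Theta$**, with any data-independent noise, regularizer and constraint. Here $\hat\Gamma$ is the support of $\hat\theta$, completed to size $s$ by a fixed rule.
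- **Best-subset regression on perturbed statistics**, where data-independent noise is added to $X^TX$ and $X^Ty$, or random artificial records are appended.
- **The exponential mechanism over supports** (McSherry and Talwar, 2007), which is Algorithm Exp-mech of KST. Here $-\xi$ is an independent scaled Gumbel variable for each $\Gamma$, and $\hat\theta$ is the best fit on $\hat\Gamma$. Refitting privately on $\hat\Gamma$ can only increase the risk.

We show that the exponential mechanism is optimal in this class, up to a constant, in the range of parameters stated in Corollary 3.

#### 1.1.2. A SEPARATION FROM OTHER PRIVATE ALGORITHMS

Minimizing the loss on a noisy histogram of the records does better on all our hard datasets, by a factor of order $s\log p/\log(1/\delta)$. On this class of inputs, no choice of noise makes objective perturbation competitive.

The lower bound does not cover iterative algorithms, data-dependent noise or outputs with more than $s$ features. It also makes no claim under the restricted strong convexity assumption that KST use in their later results. Its target is the assumption-free guarantee in their Theorem 6.

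**Structure of this paper** Section 2 states the tool and the lower bound, and Section 3 gives the separation. Appendix A fixes conventions. The two main proofs are in Appendices B and C.

## 2. Limits of Objective Perturbation

### 2.1. Tool: Near ties for arbitrary set functions

Throughout, $\gamma=10^{-3}$, $\alpha=p^{-1/4}$ and $r^*=\lceil2\gamma s\ln p\rceil$.

---
**Construction 1** Two random families of supports

1. Draw an integer $k$ uniformly from $(s/4,s/2]$.
2. Create a *block* $(i,r)$ for each *side* $i\in\{1,2\}$ and *level* $r\in\{0,\dots,r^*\}$. Independently assign each feature to at most one block, with probability $\alpha$ for each block. Assigned features are *active*, and the rest are *idle*.
3. Color each block of level $r$ in $t_r$ independent ways. In each coloring, the features receive independent uniform colors from $[k^2]$. A *core* is a $k$-subset of one block whose members have distinct colors in every coloring. Here $t_r$ is the least nonnegative integer for which, given $k$, the expected number of cores in the block is at most $e^r$.
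4. Let $\mathcal F_i$ consist of all unions of a core on side $i$ with $s-k$ idle features. For $S\in\mathcal F_i$, let $r(S)$ be the level of its core.
---

**Theorem 1 (Near Ties)***Let $s$ be sufficiently large, $p\ge s^{20}$ and $T>0$. Let $f$ be any function from the $s$-subsets of $[p]$ to $[0,\infty]$, and put $u(c)=\min_{S\supseteq c}f(S)$. Suppose that a uniformly random set $c$ of size $\lfloor s/2\rfloor$ satisfies*

$$\mathbb E_c\,e^{-u(c)/T}\ge p^{-\gamma s}.\tag{1}$$

*Define $M_i=\min_{S\in\mathcal F_i}\{f(S)+T\,r(S)\}$. Then, with probability at least $0.97$ over Construction 1,*

$$\max(M_1,M_2)\le Tr^*\qquad\text{and}\qquad|M_1-M_2|\le20T.$$

See Appendix B for the proof. Condition (1) lets $f$ vary over a range of order $Ts\log p$, yet the two minima agree to within $O(T)$.

The difficulty is that $f$ may favor a few particular features, which might fall unevenly on the two sides. The idle positions remove this effect. If some $j$ features occur in too many good cores, then converting $j$ core positions into idle positions greatly increases the corresponding average of $e^{-u/T}$. By (1), this can happen for only a small fraction of the values of $k$. For the other values, good cores are well spread, and a second-moment calculation locates both minima.

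We borrow the notion of a spread measure from work on sunflowers and thresholds (Alweiss et al., 2021; Frankston et al., 2021). The overlap calculation follows the pattern used for cliques in random graphs (Bollobás and Erdős, 1976). The levels imitate the random energy model of Derrida (1981).

### 2.2. Application: Sparse Least Squares

Define the *width* of a dataset by

$$w(\mathcal D)=\sum_{\text{distinct }d\in\mathcal D}\ \max_{\theta\in\Theta}\ell(\theta;d).$$

**Theorem 2 (Lower Bound for Perturbation Rules)** *There are absolute constants $c>0$ and $s_0$ with the following property. Suppose*

$$s\ge s_0,\qquad p\ge s^{20},\qquad0<\tau\le\tfrac12,\qquad n\ge(s\ln p/\tau)^{90}.$$

*Then there is a finite family $\mathcal H$ of datasets, each of size $n$ and width at most $4s^2$, such that every $\tau$-stable perturbation rule has excess risk at least*

$$c\,\frac{s^3\ln p}{n\tau}$$

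*on some member of $\mathcal H$.*

The hypotheses allow $p$ to be exponential in a power of $n$. We have not optimized the exponents $20$ and $90$. Because of the condition on $n$, the theorem determines the rate of convergence but not the sample size at which the risk first becomes small.

The proof, in Appendix C, has three steps. First, a common set of records forces $\hat\theta$ close to an indicator vector, which turns $\xi$ into a set function $f$. Second, accuracy on datasets with a planted support implies (1). Third, we encode Construction 1 by squared losses. Its two sides nearly tie, so replacing about $1/\tau$ records moves the selected support from one side to the other.

**Corollary 3** *Let $s\ge s_0$, $p\ge s^{20}$, $0<\epsilon\le1/6$, $0\le\delta\le\epsilon$ and $n\ge(s\ln p/\epsilon)^{90}$. The smallest worst-case excess risk of an $(\epsilon,\delta)$-private perturbation rule is $\Theta(s^3\log p/(n\epsilon))$.*

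**Proof** For the lower bound, apply Theorem 2 with $\tau=3\epsilon$. For the upper bound, Theorems 32 and 6 of KST state that, for losses bounded by $a$, Exp-mech is $\epsilon$-private and selects a support of excess risk $O(as\log p/(n\epsilon))$. Take $a=2s^2$. ■

KST also obtain new private algorithms as pointwise limits of old ones. Taking limits does not escape the bound.

**Corollary 4** *Under the hypotheses of Theorem 2, let $\hat\theta_1,\hat\theta_2,\dots$ be the estimates of $\tau$-stable perturbation rules. If $\hat\theta_j\to\hat\theta$ almost surely on every dataset, then the lower bound of Theorem 2 holds for $\hat\theta$.*

**Proof** Since $\mathcal H$ is finite, one dataset witnesses the bound for infinitely many $j$. The loss is continuous and bounded on $\Theta$, so the risks on that dataset converge. ■

## 3. Case Study: Datasets of small width

The following algorithm uses the standard thresholded histogram (Korolova et al., 2009; Bun et al., 2016).

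---
**Algorithm 1** Regression on a noisy histogram

1. Add independent $\mathrm{Lap}(1/\epsilon)$ noise to the multiplicity $N_d$ of each record $d$ that occurs in $\mathcal D$.
2. Replace results below $1+\ln(1/\delta)/\epsilon$ by zero. Call the resulting counts $\hat N_d$.
3. **return** a minimizer $\hat\theta$ of $\sum_d\hat N_d\,\ell(\theta;d)$ over $\Theta$.
---

**Theorem 5** *For $0<\epsilon\le1$ and $0<\delta<1$, Algorithm 1 is $(\epsilon,\delta)$-differentially private. Its excess risk on $\mathcal D$ is at most $w(\mathcal D)(2+\ln(1/\delta))/(n\epsilon)$.*

**Proof** Adding a copy of an existing record is covered by the Laplace mechanism. A record not previously present survives Step 2 with probability $\delta/2$, and otherwise has no effect. This proves privacy.

The error $|\hat N_d-N_d|$ is at most the threshold plus the magnitude of the noise. Its expectation is therefore at most $(2+\ln(1/\delta))/\epsilon$. If $\theta^*$ minimizes $L$, the optimality of $\hat\theta$ gives

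$$L(\hat\theta)-L(\theta^*)\le\sum_d(N_d-\hat N_d)\big(\ell(\hat\theta;d)-\ell(\theta^*;d)\big)\le\sum_d|N_d-\hat N_d|\max_\theta\ell(\theta;d).$$

Take expectations and divide by $n$. ■

| Datasets | Algorithm | $n\epsilon\times$ worst-case excess risk |
|---|---|---|
| All | Best private perturbation rule | $\Theta(s^3\log p)$ |
| Width at most $4s^2$ | Best private perturbation rule | $\Theta(s^3\log p)$ |
| Width at most $4s^2$ | Algorithm 1 | $O(s^2\log(1/\delta))$ |

Table 1: Risk bounds under the hypotheses of Corollary 3, with $\delta>0$. For $\delta\ge1/p$, the last two rows differ by a factor $\Omega(s)$.

## Appendix A. Notation

We write $\mathbf 1_S$ for the indicator vector of $S$. An empty minimum is $+\infty$, and $e^{-\infty}=0$. Infima of the random function $\xi$ are assumed measurable.

We always take $s$ sufficiently large. The notation $o(1)$ refers to $s\to\infty$, uniformly over $p\ge s^{20}$ and all other parameters.

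## Appendix B. Proof of Theorem 1

### B.1. Choosing the size of the core

For $0\le j\le\lfloor s/2\rfloor$, define

$$g_j=-\ln\mathbb E_{|c|=j}\,e^{-u(c)/T}.$$

The function $u$ is nonnegative and increases under inclusion. Hence $g_j$ is nondecreasing, and (1) gives $0\le g_j\le\gamma s\ln p$.

Call $k$ *regular* if

$$g_k-g_{k-j}\le\tfrac j4\ln p\qquad\text{for all }1\le j\le k.$$

**Claim 6** *The integer $k$ in Construction 1 is regular with probability at least $0.98$.*

**Proof** We use the covering argument behind the Hardy–Littlewood maximal inequality. Take the largest irregular $k\le s/2$ and an interval $(k-j,k]$ that witnesses its irregularity. Repeat among the integers at most $k-j$.

The resulting intervals are disjoint and cover all irregular integers. Across each one, $g$ increases by more than $\frac14\ln p$ times its length. Their total length is thus at most $4\gamma s$. There are at least $s/5$ choices for $k$, so the probability of an irregular choice is at most $20\gamma=0.02$. ■

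For the rest of this appendix, fix a regular $k$ and a side $i$. Put

$$v_\pm=T(g_k\pm10),$$

and note that $v_+\le Tr^*$.

### B.2. Probabilities of cores

The probability that $j$ features receive distinct colors in one coloring is

$$\varphi(j)=\prod_{a=0}^{j-1}(1-a/k^2).$$

Using $z\le-\ln(1-z)\le2z$ on $[0,1/2]$, we get $e^{-1}\le\varphi(k)\le e^{-1/4}$.

The expected number of cores in a block of level $r$ is $\lambda_r=\binom pk\alpha^k\varphi(k)^{t_r}$. We have

$$e^r\le p^{k/8}<(\alpha p/k)^k\le\binom pk\alpha^k,$$

so $t_r\ge1$. The minimality of $t_r$ then gives

$$e^{r-1}\le\lambda_r\le e^r,\qquad t_r\le4k\ln p+1.\tag{2}$$

Since $(p/k)^k\le\binom pk\le p^k/e$, it follows that

$$(\alpha p)^{-k}\le\varphi(k)^{t_r}\le(kp^{-5/8})^k.\tag{3}$$

The ratio $-\ln(1-a/k^2)/a$ increases with $a$. The quantity $-\ln\varphi(j)/\binom j2$ is a weighted average of these ratios over $1\le a<j$, so it increases with $j$. Therefore

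$$\varphi(j)\ge\varphi(k)^{j(j-1)/(k(k-1))}\qquad(1\le j\le k).\tag{4}$$

Suppose that $c$ is a core in a given block of level $r$, and that the $k$-set $c'$ meets $c$ in $j$ features. The conditional probability that $c'$ is a core in the same block is

$$\alpha^{k-j}\big(\varphi(k)/\varphi(j)\big)^{t_r}.\tag{5}$$

We bound this in two ranges.

**Small overlap.** If $1\le j\le k/2$, then by (3) and (4), the ratio of (5) to the unconditional probability is

$$\alpha^{-j}\varphi(j)^{-t_r}\le\alpha^{-j}(\alpha p)^{j(j-1)/(k-1)}\le\alpha^{-j}(\alpha p)^{j/2}=p^{5j/8}.\tag{6}$$

**Large overlap.** If $j>k/2$, put $d=k-j$. Then

$$k-\frac{j(j-1)}{k-1}=\frac{d(k+j-1)}{k-1}\ge\frac{3d}2.$$

By (3) and (4), the probability (5) is at most

$$\alpha^d(kp^{-5/8})^{3d/2}.\tag{7}$$

### B.3. Locating the minimum

**Claim 7** $\Pr[M_i\le v_-]\le2e^{-10}$.

**Proof** If $M_i\le v_-$, then side $i$ has a core $c$, at some level $r$, with $u(c)+Tr\le v_-$. By (2), the expected number of such cores is at most

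$$\mathbb E_{|c|=k}\sum_{0\le r\le(v_--u(c))/T}e^r\le2\,\mathbb E_{|c|=k}\,e^{(v_--u(c))/T}=2e^{-10}.\qquad■$$

**Claim 8** $\Pr[M_i>v_+]\le0.0008$.

**Proof** Call a $k$-set $c$ *eligible* if $u(c)\le v_+$. For eligible $c$, put

$$r_c=\lfloor(v_+-u(c))/T\rfloor\in\{0,\dots,r^*\}.$$

Let $I_c$ indicate that $c$ is a core in block $(i,r_c)$. Write $\pi_c=\mathbb EI_c$, $X=\sum_cI_c$ and $\mu=\mathbb EX$, with sums over eligible sets.

**Step 1: The mean.** By (2),

$$e^{-2}\,\frac{e^{(v_+-u(c))/T}}{\binom pk}\le\pi_c\le\frac{e^{(v_+-u(c))/T}}{\binom pk}.\tag{8}$$

The average of $e^{(v_+-u(c))/T}$ over all $k$-sets is $e^{10}$. Ineligible sets contribute at most $1$ to this average. Hence

$$2900\le(e^{10}-1)/e^2\le\mu\le e^{10}.$$

**Step 2: The weights are spread.** Fix a set $J$ of size $j$, with $1\le j\le k$. For $c'\supseteq J$ we have $u(c')\ge u(c'\setminus J)$. Using (8), and then the regularity of $k$,

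$$\sum_{c'\supseteq J}\pi_{c'}\le e^{10+g_k-g_{k-j}}\frac{\binom p{k-j}}{\binom pk}\le e^{10}p^{j/4}\Big(\frac{2k}p\Big)^j.\tag{9}$$

**Step 3: The variance.** Indicators of disjoint sets are independent. Two intersecting sets can both be counted only if they are cores in the same block.

Fix $c$ and condition on $I_c=1$. By (6) and (9), the expected number of counted sets that meet $c$ in between $1$ and $k/2$ features is at most

$$\sum_{j\ge1}k^j\,p^{5j/8}\,e^{10}p^{j/4}(2k/p)^j=e^{10}\sum_{j\ge1}(2k^2p^{-1/8})^j=o(1).$$

At most $(kp)^d$ sets of size $k$ meet $c$ in exactly $k-d$ features. By (7), the counted sets $c'\ne c$ with larger overlap contribute at most

$$\sum_{d\ge1}(kp\alpha)^d(kp^{-5/8})^{3d/2}=\sum_{d\ge1}(k^{5/2}p^{-3/16})^d=o(1).$$

Both estimates use $k\le p^{1/20}$. Thus $\operatorname{Var}X\le2\mu$, and Chebyshev's inequality gives $\Pr[X=0]\le2/\mu<0.0007$.

**Step 4: Completing a core.** For each eligible $c$, fix an $s$-set $S_c\supseteq c$ with $f(S_c)=u(c)$. This choice depends only on $f$.

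Given $I_c=1$, the probability that $S_c\setminus c$ contains an active feature is at most $2s(r^*+1)\alpha=o(1)$. Since $\mu\le e^{10}$, the probability that this happens for any counted $c$ is also $o(1)$.

So, with probability at least $0.9992$, some counted $c$ has $S_c\in\mathcal F_i$. In that case $M_i\le u(c)+Tr_c\le v_+$. ■

Apply Claims 7 and 8 to both sides. Together with Claim 6, they show that $M_1$ and $M_2$ both lie in $[v_-,v_+]$ with probability at least $1-0.02-0.002$. This interval has length $20T$, and $v_+\le Tr^*$. Theorem 1 follows. ■

## Appendix C. Proof of Theorem 2

Set

$$m=\lfloor1/(2\tau)\rfloor,\qquad T=\frac{ms^2}{1000},\qquad m'=\Big\lceil\frac{\gamma\,ms\ln p}{2000}\Big\rceil,\qquad R=\frac{m's^2}{10^4}.$$

Since $m\ge1/(4\tau)$, we have $R=\Omega(s^3\ln p/\tau)$. We also use the scale parameters

$$K=ms\lceil\ln p\rceil,\qquad M=K^9,\qquad\Lambda=3M^3.$$

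The hypothesis on $n$ implies $n\ge K^{90}$.

### C.1. The datasets

A *square of weight $\omega$* is a function $\omega(\langle x,\theta\rangle-y)^2$, where $(x,y)$ is a valid record. For $\omega\le6\Lambda$, we *realize* it by $12\Lambda$ copies of the record $\sqrt{\omega/(6\Lambda)}\,(x,y)$. The total loss of these copies is exactly the square.

**The anchor.** Put $\nu=1/(\Lambda s^2)$ and $d=\lceil5\nu^{-2}\ln p\rceil$. By Hoeffding's inequality and a union bound, there is a matrix $V\in\{\pm1\}^{d\times p}$ whose distinct columns have inner products of magnitude at most $\nu d$. Fix one, and define

$$A(\theta)=\Lambda\Big[\tfrac1d\|V\theta\|_2^2+\Big(\sum_j\theta_j-s-1\Big)^2-(s+1)\Big].$$

Up to an additive constant, $A$ is a sum of $d+1$ squares of total weight $5\Lambda$. The last square has $x=\frac12\mathbf 1_{[p]}$, $y=(s+1)/2$ and weight $4\Lambda$. Every dataset below realizes these squares.

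For $\theta\in\Theta$, the quantities $\frac1d\|V\theta\|_2^2$ and $\|\theta\|_2^2$ differ by at most $\nu\|\theta\|_1^2\le1/\Lambda$. Moreover, if $(\Gamma,\theta)\in\Omega$ and $z=\theta-\mathbf 1_\Gamma$, then

$$\|\theta\|_2^2+\Big(\sum_j\theta_j-s-1\Big)^2-(s+1)=\|z\|_2^2+\Big(\sum_jz_j\Big)^2.$$

Hence

$$A(\theta)\ge\Lambda\|\theta-\mathbf 1_\Gamma\|_2^2-1,\qquad A(\mathbf 1_\Gamma)\le1.\tag{10}$$

**Planted datasets.** For each $s$-set $S^*$, add to the anchor $m'$ copies of the record $(\mathbf 1_{S^*},s)$.

**Two-sided datasets.** For each outcome of Construction 1, add to the anchor realizations of the following squares.

| One square for | $x$ | $y$ | Weight |
|---|---|---|---|
| the set of all active features | its indicator | $k$ | $K^3$ |
| the set of active features outside each block, as described below | | | |
| each color class of each coloring | its indicator | $1/2$ | $K^3/2$ |
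| each block $(i,r)$ | its indicator | $0$ | $Tr/k^2$ |

The second row stands for the penalty that keeps the active features of a support in a single block. We encode it as follows. For each block $b$, write $a_b(\theta)$ for the sum of the coordinates of $\theta$ in $b$, and let $a(\theta)=\sum_ba_b(\theta)$. The desired penalty is

$$P(\theta)=K^3\Big(a(\theta)^2-\sum_ba_b(\theta)^2\Big).$$

At an indicator vector, $P$ vanishes if at most one block is used, and is at least $K^3$ otherwise. It is not convex, so it cannot be realized by squares alone. We instead use a convex function that agrees with it closely on indicator vectors having $k$ active features.

Give every feature $j$ in block $b$ a vector $q_j$, and consider $\|\sum_j\theta_jq_j\|_2^2$. Such a function rewards features of one block only if their vectors cancel. We obtain the cancellation from the colors: for each block, take one further independent uniform coloring, called its *slot coloring*, with colors in $[k]$. Let $a_{b,h}(\theta)$ be the sum of the coordinates in block $b$ with slot $h$. In place of $P$, the second row consists of the squares

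$$K^3\big(a_{b,h}(\theta)-a_{b,1}(\theta)\big)^2\qquad\text{for every block }b\text{ and }2\le h\le k.$$

These vanish at $\mathbf 1_S$ exactly when $S$ uses all $k$ slots of each block equally often. If $S$ has $k$ active features, this means that they lie in one block and occupy distinct slots.

The encoding therefore needs a slightly narrower notion of core than Construction 1, namely one whose members also have distinct slots. The next claim verifies that Theorem 1 is unaffected. From here on, cores, the integers $t_r$ and the families $\mathcal F_i$ are defined with this additional requirement.

**Claim 9** *Theorem 1, and the bound on $t_r$ in (2), hold for cores with distinct slots.*

**Proof** Let $\sigma(j)=\prod_{a<j}(1-a/k)$ be the probability that $j$ features have distinct slots. Then $e^{-k}\le\sigma(k)\le1$. Because the factors decrease, $\sigma(j)\ge\sigma(k)^{j/k}\ge e^{-j}$.

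Now $\lambda_r=\binom pk\alpha^k\sigma(k)\varphi(k)^{t_r}$. Since $p^{1/8}<\alpha p/(ek)$, we still have $t_r\ge1$, and (2) holds. The lower bound in (3) is unchanged, and its upper bound becomes $(ekp^{-5/8})^k$.

The probability (5) gains the factor $\sigma(k)/\sigma(j)\le1$. Consequently the bound (6) gains at most a factor $e^j$, and (7) at most a factor $e^{3d/2}$. The two geometric series in Step 3 of Claim 8 now have ratios $2ek^2p^{-1/8}$ and $e^{3/2}k^{5/2}p^{-3/16}$, both $o(1)$. The rest of Appendix B uses only (2) and independence across features. ■

To finish the dataset $\mathcal D^i$, for $i\in\{1,2\}$, add $m$ copies of $(x,0)$, where $x$ is the indicator of the active features on side $3-i$. The datasets $\mathcal D^1$ and $\mathcal D^2$ differ in $m$ records.

**Sizes and widths.** There are at most $K$ blocks. By (2), there are at most $K\cdot3K\cdot k^2\le K^4$ color classes, and there are at most $K^2$ slot squares. The loss of each planted or two-sided dataset is therefore $A+B$ plus a constant, where $B$ is a sum of at most $2K^4$ squares of total weight at most $K^7$. Consequently, for $(\Gamma,\theta)\in\Omega$,

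$$0\le B(\theta)\le M,\qquad|B(\theta)-B(\mathbf 1_\Gamma)|\le4s^{3/2}K^7\|\theta-\mathbf 1_\Gamma\|_2\le M\|\theta-\mathbf 1_\Gamma\|_2.\tag{11}$$

Each dataset uses at most $12\Lambda(d+1+2K^4)+K\le K^{90}$ records. Pad it to size $n$ with copies of $(0,0)$, and let $\mathcal H$ be the resulting finite family.

The realized squares have total weight at most $6\Lambda$, so their records contribute at most $2s^2$ to the width. The one remaining distinct nonzero record contributes at most $2s^2$. Thus every member of $\mathcal H$ has width at most $4s^2$.

Assume from now on that a $\tau$-stable perturbation rule has excess risk at most $R/n$ on every member of $\mathcal H$. We derive a contradiction.

### C.2. Reduction to a set function

For each $s$-set $S$, define

$$\bar\xi(S)=\inf\{A(\theta)+\xi(S,\theta):(S,\theta)\in\Omega,\ \|\theta-\mathbf 1_S\|_2\le1/M\}.$$

This random function is the same for all datasets in $\mathcal H$. It is bounded below, by Definition 2.

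**Lemma 10** *On each dataset in $\mathcal H$, with probability at least $0.999$, the value $\bar\xi(\hat\Gamma)$ is finite and*

$$\bar\xi(\hat\Gamma)+B(\mathbf 1_{\hat\Gamma})\le\min_S\{\bar\xi(S)+B(\mathbf 1_S)\}+3.\tag{12}$$

**Proof** If $\|\hat\theta-\mathbf 1_{\hat\Gamma}\|_2>1/M$, then (10) and (11) give

$$L(\hat\theta)-L(\mathbf 1_{\hat\Gamma})\ge(3M-1)-(1+M)\ge M.$$

By Markov's inequality, this has probability at most $R/M\le0.001$.

Otherwise $\hat\theta$ is admissible in the definition of $\bar\xi(\hat\Gamma)$, which is then finite. By (11), replacing any admissible $\theta$ by its indicator vector changes $B$ by at most $1$. We make this replacement on both sides of the comparison and add the optimization tolerance of $1$. This gives (12). ■

When $\min\bar\xi$ is finite, put $f=\bar\xi-\min\bar\xi$, and define $u$ as in Theorem 1.

### C.3. Accuracy limits the noise

**Lemma 11** *With probability at least $0.996$ over $\xi$, the function $f$ is defined and satisfies (1).*

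**Proof** Run the rule on the planted dataset for a uniformly random $S^*$. If $|\hat\Gamma\cap S^*|<s/2$, then $B(\hat\theta)\ge m's^2/8$. By (10), in that case

$$L(\hat\theta)-L(\mathbf 1_{S^*})\ge m's^2/8-2\ge1000R.$$

This event has probability at most $0.001$.

On indicator vectors, $B$ lies between $0$ and $m's^2/2$. Lemma 10 therefore shows that, with probability at least $0.998$, the function $f$ is defined, $|\hat\Gamma\cap S^*|\ge s/2$, and

$$f(\hat\Gamma)\le U:=m's^2/2+3.$$

In that case $S^*$ has a subset $c$ of size $\lfloor s/2\rfloor$ with $u(c)\le U$.

The existence of such a subset depends only on $S^*$ and $\xi$. By Markov's inequality, with probability at least $0.996$ over $\xi$, it holds for at least half of all sets $S^*$. Fix such a $\xi$.

A uniform $\lfloor s/2\rfloor$-subset of a uniform $S^*$ is itself uniform, and $S^*$ has at most $2^s$ subsets. Also $U/T\le\frac\gamma2s\ln p$. Hence

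$$\mathbb E_c\,e^{-u(c)/T}\ge2^{-s-1}p^{-\gamma s/2}\ge p^{-\gamma s}.\qquad■$$

### C.4. Violating stability

Draw the two random families independently of $\xi$, and run the rule on $\mathcal D^i$.

A color class containing $a$ features of $S$ contributes

$$\frac{K^3}2\Big(a-\frac12\Big)^2=\frac{K^3}8+K^3\binom a2$$

to $B(\mathbf 1_S)$. After subtracting the constant $K^3/8$ for each color class, $B(\mathbf 1_S)$ is

$$\begin{cases}T\,r(S)&\text{if }S\in\mathcal F_i,\\ T\,r(S)+mk^2/2&\text{if }S\in\mathcal F_{3-i},\\ \text{at least }K^3&\text{otherwise.}\end{cases}$$

With probability at least $1-0.004-0.03-0.001=0.965$, the conclusions of Lemma 11, Theorem 1 (in the form of Claim 9) and Lemma 10 all hold. On this event, the shifted objective $f(S)+B(\mathbf 1_S)$ behaves as follows.

- Its minimum over $\mathcal F_i$ is $M_i\le Tr^*$.
- Its minimum over $\mathcal F_{3-i}$ is at least $M_i-20T+ms^2/32>M_i+3$.
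- On every other set it is at least $K^3>Tr^*+3$.

By (12), the selected support lies in $\mathcal F_i$. This holds for each $i$, and the two families are disjoint. Averaging over the construction,

$$\mathbb E\Big[\Pr[\hat\Gamma(\mathcal D^1)\in\mathcal F_1]-\Pr[\hat\Gamma(\mathcal D^2)\in\mathcal F_1]\Big]\ge0.965-0.035=0.93.$$

But $\mathcal D^1$ and $\mathcal D^2$ differ in $m$ records, so stability bounds the expression inside the expectation by $m\tau\le1/2$. This contradiction shows that the excess risk exceeds $R/n$ on some member of $\mathcal H$, and proves Theorem 2. ■
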